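# Sharp Bounds on the Sensor–Trial Trade-off for Source Localization through Worst-Case Lipschitz Media

Claude

*Autonomous unpublished manuscript*

***Abstract*—A point source on a $d$-dimensional torus is blurred by a known kernel and measured $n$ times by $m$ point sensors in Gaussian noise. Existing lower bounds on the squared error in location scale as $1/(nm)$. We determine when optimally placed sensors attain this scaling, in the worst case over radial, nonincreasing, compactly supported Lipschitz kernels whose mean slope is at least a fraction $q$ of the Lipschitz constant. Let $K$ be the mean number of sensors within range of the source. As $m\to\infty$, there is a sharp threshold at $K=\frac d2\log n/\log\frac1{1-q}$. Above it the risk is of order $1/(nm)$, and below it the risk is exponentially larger. On the circle, we find the exact leading constant above the threshold and show that the risk below it is $(1-q)^{(2+o(1))K}$. We also construct a single kernel on the circle for which every array has an error floor, and find the slowest rate at which such a floor can decay.**

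## I. Introduction

Source localization asks for the position of a point emitter, given blurred and noisy readings at finitely many sensors. In applications such as EEG, an experimenter can either add sensors or repeat the experiment and average. It is natural to ask how far one resource can replace the other.

Venkatesh and Grover [1] considered $m$ equally spaced sensors on a circle of circumference $S$, with $n$ trials at noise variance $\sigma^2$. For a $\kappa$-Lipschitz kernel of width $w$, they bounded the minimax risk below by approximately $\sigma^2S/(32nm\kappa^2w)$. Only the product $nm$ enters this bound. They left an analytical trade-off between $m$ and $n$ to future work, and argued informally in favour of equal spacing.

Sharper results are known in other settings. Arias-Castro and Zheng [2] prove asymptotic efficiency for a fixed Lipschitz template, with random sample points and a fixed noise level. Barnes, Guo, Dytso and Grover [3] obtain a lower bound of order $1/(nm)$ for power-law kernels in a ball, and match its constant for a range of exponents. These results do not say whether the product scaling survives under a Lipschitz assumption when $n$ far exceeds $m$.

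This paper answers that question for point sensors and radial, nonincreasing, compactly supported kernels of mean slope at least $q\kappa$. The array may be chosen with full knowledge of the kernel. With $K$ the mean number of sensors in range and $m\to\infty$, we prove the following.

1. In every dimension, the worst-case risk passes from order $1/(nm)$ to an exponentially larger value as $K$ falls through $\frac d2\log n/\log\frac1{1-q}$ (Theorem 1).
2. On the circle, the risk above the threshold is asymptotic to $\sigma^2/(nK\kappa^2J)$. Here $J$ is an explicit function of $q$ and $(\log n)/K$ that tends to zero at the threshold (Theorem 2).
3. For a fixed kernel on the circle, the error floor of the best array can decay as slowly as $(\log m)^{-2q'K}$ for any $q'>q$, but not for $q'<q$ (Theorem 3).

The underlying question is how many translates of a set are needed to cover a group, which goes back to Lorentz [4] and Newman [5]. Our one-dimensional construction adapts the random sets of Newman and of Alon, Bukh and Sudakov [6]. Bollobás, Janson and Riordan [7] applied Janson's inequality to such coverings, and we do the same. For $d\ge2$ there is a further obstacle. At resolution $h$, a radial kernel has only $1/h$ independent slopes, while there are $h^{-d}$ source positions, and the sensors may be clustered or collinear. We handle this by separating out a geometrically degenerate part of the array.

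Section II gives the model, Section III the results, and Section IV their limitations. Appendix A proves two lemmas on random arrays.

## II. Source Localization in $d$ Dimensions

### A. Description of the domain

The source $\theta$ lies in $\Theta=(\mathbb R/S\mathbb Z)^d$, and $|\theta-\theta'|$ denotes geodesic distance. For $d=1$ this is the circle of [1].

### B. Sensor configuration

An *array* is any tuple $A=(a_1,\dots,a_m)\in\Theta^m$. Our upper bounds use the *jittered array*: partition $\Theta$ into $m$ congruent cubes and place one sensor uniformly in each, independently. When using it, we discard $o(m)$ sensors so that $m$ is a $d$-th power.

### C. Signal model

The kernel is $g(s)=\phi(|s|)$, where $\phi$ is nonincreasing, $\kappa$-Lipschitz, and zero on $[w/2,\infty)$, with $w<S/2$. We measure lengths in units of $w/2$ and amplitudes in units of $\kappa w/2$. Thus $\kappa=1$, $w=2$ and $S>4$. Write $\psi=-\phi'\in[0,1]$, and let $\omega_d$ be the volume of the unit ball.

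Fix $0<q<1$. The class $\mathcal G_q$ consists of these kernels with *mean slope* at least $q$:
$$\frac1{\omega_d}\int_\Theta\psi(|s|)\,ds\ge q .$$
For $d=1$, this says that the peak is at least $q$ times that of the tallest admissible triangle. A sensor is *in range* if it is within distance $1$ of the source. For every array, the average over $\theta$ of the number of sensors in range is
$$K=m\omega_d/S^d\le m/2 .$$

### D. Sensor and noise models

Each trial gives $x(\theta)=(g(a_k-\theta))_{k\le m}$ plus independent $\mathcal N(0,\sigma^2\mathbf I)$ noise. The average of the trials is sufficient, so we observe
$$y=x(\theta)+\varepsilon z,\qquad \varepsilon^2=\sigma^2/n,\qquad z\sim\mathcal N(0,\mathbf I).$$
The map $x$ is $\sqrt m$-Lipschitz. Allowing randomized estimators, define
$$\mathfrak M(g,A)=\inf_{\hat\theta}\sup_\theta\mathbb E|\hat\theta-\theta|^2,\qquad \mathfrak R=\sup_{g\in\mathcal G_q}\inf_A\mathfrak M(g,A).$$
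We fix $d,S,q,\sigma$ and let $m\to\infty$, with $n=n(m)\ge1$ and
$$\frac{\log n}{2K}\to\gamma\in[0,\infty].$$
We also put $\gamma_q=\log\frac1{1-q}$. Constants may depend on fixed parameters, but not on $m$, $n$ or the array.

## III. Bounds on the Minimax Risk

### A. Preliminaries

*Lemma 1:* Consider a segment $\theta_0+sv$, $0\le s\le\ell\le1$, with $|v|=1$. If the mean of $\|\partial_sx\|^2$ under the density $\frac2\ell\sin^2\frac{\pi s}\ell$ is at most $E$, then
$$\mathfrak M(g,A)\ge\left(E/\varepsilon^2+4\pi^2/\ell^2\right)^{-1}.$$

*Proof:* The statistic $|\hat\theta-\theta_0|$ estimates $s$ with error at most $|\hat\theta-\theta|$. By the van Trees inequality [8], the Bayes risk is at least the reciprocal of the sum of the mean Fisher information and the information of the prior. The latter is $4\pi^2/\ell^2$. ∎

For the cone $\phi(r)=q(1-r)_+$, take $\ell=1$ and average over $\theta_0$. Every array then has a segment with $E\le q^2K$, so
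$$\mathfrak R\ge(1-o(1))\,\varepsilon^2/(q^2K).\tag{1}$$

We use Janson's inequality [9]. Retain each element of a finite set independently with probability $p$, and let $\Gamma_1,\Gamma_2,\dots$ be a finite list of nonempty subsets, with repetitions allowed. The probability that no $\Gamma_i$ is entirely retained is at most
$$\exp\Big(-\Big(\sum_ip^{|\Gamma_i|}\Big)^2\Big/\sum_{i,j:\,\Gamma_i\cap\Gamma_j\ne\emptyset}p^{|\Gamma_i\cup\Gamma_j|}\Big).$$
Now let $\mu$ be a probability distribution on nonempty subsets. Repeat each $\Gamma$ in proportion to $\mu(\Gamma)p^{-|\Gamma|}$, using rational approximation. The probability that no set in the support of $\mu$ is entirely retained is then at most
$$e^{-1/\Delta},\qquad \Delta=\sum_{\Gamma\cap\Gamma'\ne\emptyset}\mu(\Gamma)\mu(\Gamma')\,p^{-|\Gamma\cap\Gamma'|}.\tag{2}$$

Next, for $\lambda\ge0$ and $0\le t\le q^2$, define
$$M(\lambda)=\max_{0\le X\le1,\ \mathbb EX\ge q}\mathbb Ee^{-\lambda X^2},\qquad I(t)=\sup_{\lambda\ge0}\{-\lambda t-\log M(\lambda)\}.$$
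The function $e^{-\lambda u^2}$ is decreasing on $u\ge0$, and is concave and then convex. Hence the maximum is attained by a law of mean $q$ on two points $\{u,1\}$:
$$M(\lambda)=\max_{0\le u\le q}\frac{(1-q)e^{-\lambda u^2}+(q-u)e^{-\lambda}}{1-u}.\tag{3}$$
Since $M(\lambda)\downarrow1-q$, we have $I(0)=\gamma_q$. The bounds $e^{-\lambda q^2}\le M(\lambda)\le1-(1-e^{-\lambda})q^2$ show that $I$ vanishes exactly at $q^2$. Being convex and lower semicontinuous, $I$ is a continuous decreasing bijection from $[0,q^2]$ onto $[0,\gamma_q]$. Let $J=I^{-1}$, so that $J(0)=q^2$ and $J(\gamma_q)=0$.

The next two lemmas concern the jittered array and are proved in Appendix A.

*Lemma 2:* Let $0\le t<q^2$ and $0<\beta<I(t)$. There is $\eta>0$ such that the following holds for all large $m$. If $f:\Theta\to[0,1]$ is measurable, vanishes outside a ball of radius $1+\eta$, and has $\int f\ge(q-\eta)\omega_d$, then
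$$\mathbb P\Big(\sum_kf(a_k)^2\le tK\Big)\le e^{-\beta K}.$$

*Lemma 3:* The following hold uniformly over $g\in\mathcal G_q$.

(i) For each $\zeta>0$ there is $c>0$ such that, for large $m$, every realization of the array has $\|x(\theta)-x(\theta')\|\ge c\sqrt K$ whenever $|\theta-\theta'|\ge\zeta$.

(ii) Let $0<\gamma_1<\gamma_q/d$, and suppose $\delta=\varepsilon/\sqrt K\in[e^{-\gamma_1K},1]$. With probability $1-o(1)$, the array admits an estimator with $\sup_\theta\mathbb E|\tilde\theta-\theta|^4\le C\delta^4$.

### B. The threshold in $d$ dimensions

*Theorem 1:* For the model of Section II and every $d\ge1$:

(a) If $d\gamma<\gamma_q$, then $\mathfrak R\asymp\varepsilon^2/K$.

(b) If $d\gamma>\gamma_q$, then $\mathfrak R\ge e^{cK}\varepsilon^2$ for some $c>0$ and all large $m$.

(c) Uniformly in $n$, $\mathfrak R\ge(1-q)^{(2+o(1))K}$. If $d\gamma\ge\gamma_q$, then also $\mathfrak R\le(1-q)^{(2/d+o(1))K}$.

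The lower bounds come from a kernel that hides a short segment from every array.

*Proposition 1:* Fix $b$ and $\gamma'$ with $\gamma_q<b<d\gamma'$. For all large $m$ there is $g\in\mathcal G_q$ with the following property. Every array of $m$ sensors has a segment of length $m^{-O(1)}e^{-\gamma'K}$ on which
$$\|\partial_sx\|\le Ce^{-(\gamma'-b/d)K}.$$
If $\gamma'>b$, then $x$ is constant on this segment.

*Proof:* Put
$$N=\lceil e^{\gamma'K}\rceil,\quad h=1/N,\quad L=\lceil K\rceil,\quad \rho=m^{-d-2},\quad \eta=h\rho^d/m^2 .$$
Divide $(0,1)$ into $N$ intervals of length $h$, called *shells*. Independently on each shell, set $\psi=1$ with probability $q$ and $\psi=0$ otherwise. In the second case the shell is *flat*. The mean slope is a weighted average of these values with weights at most $d/N$. By the central limit theorem, $g\in\mathcal G_q$ with probability tending to $1/2$.

We first treat arrays drawn from an $\eta$-net of $\Theta$ with $O(\eta^{-d})$ points. There are $e^{O(m^2)}$ such arrays. Fix one.

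*Step 1: a ball in general position.* Extend the array periodically to $\mathbb R^d$. At most $2^dm$ copies of sensors lie within distance $2$ of $[0,S)^d$. Choose $\theta_0$ uniformly in this cube. By Markov's inequality, it has at most $L$ sensors in range with probability at least $1/(L+1)\ge1/m$.

With probability $1-O(m^{-2})$, it is also more than $2\rho$ from the unit sphere about each of these copies, and from the affine hull of any $d$ or fewer of them. Fix a $\theta_0$ with all these properties. Let $V$ be its set of sensors in range, and let $U$ be the ball of radius $\rho$ about $\theta_0$.

Write $u_i(\theta)=(\theta-a_i)/|\theta-a_i|$. For $B\subset V$ with $1\le|B|\le d$, let $W_B(\theta)$ be the $|B|$-dimensional volume spanned by $(u_i(\theta))_{i\in B}$. Then
$$W_B(\theta)=c_B\,\frac{\operatorname{dist}(\theta,\operatorname{aff}\{a_i:i\in B\})}{\prod_{i\in B}|\theta-a_i|},$$
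where $c_B\ge0$ does not depend on $\theta$. On $U$, each distance here is between $1/2$ and $3/2$ times its value at $\theta_0$. Hence
$$W_B(\theta)\asymp W_B(\theta_0)\qquad(\theta\in U).\tag{4}$$

*Step 2: the degenerate part of the array.* For $T\subset V$, set
$$H(T)=\tfrac12\log\det\Big(\mathbf I+h^{-2}\sum_{i\in T}u_i(\theta_0)u_i(\theta_0)^\top\Big).$$
With $\Lambda_B=h^{-|B|}W_B(\theta_0)$, the Cauchy–Binet formula gives
$$e^{2H(T)}=1+\sum_{B\subset T,\ 1\le|B|\le d}\Lambda_B^2.\tag{5}$$
The function $H$ is subadditive, because $\det(\mathbf I+P+P')\le\det(\mathbf I+P)\det(\mathbf I+P')$ for positive semidefinite $P,P'$.

Let $D\subset V$ minimize $H(D)-b|D|$, a standard device from polymatroid theory [10]. Comparing $D$ with $\emptyset$ and with $D\cup T$ gives
$$H(D)\le bL,\qquad H(T)\ge H(D\cup T)-H(D)\ge b|T|\quad(T\subset V\setminus D).\tag{6}$$

*Step 3: putting all other sensors on flat shells.* Let $\Omega$ consist of the $\theta\in U$ for which every $|\theta-a_i|$, $i\in V$, is more than $2\eta$ from $h\mathbb Z$. The excluded volume is $O(m\eta/h)=O(\rho^d/m)$, so $\operatorname{vol}\Omega\ge\frac12\operatorname{vol}U$.

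Let $\Gamma(\theta)$ be the set of shells containing a distance $|\theta-a_i|$ with $i\in V\setminus D$. We seek $\theta\in\Omega$ for which all of $\Gamma(\theta)$ is flat. This is trivial if $D=V$. Otherwise, apply (2) with $p=1-q$ and with $\mu$ the law of $\Gamma(\theta)$ for $\theta$ uniform on $\Omega$.

To bound $\Delta$, fix $\theta$. For $\theta'\in\Omega$, let $T$ be the set of $i\in V\setminus D$ whose shell at $\theta'$ belongs to $\Gamma(\theta)$. Then $|\Gamma(\theta)\cap\Gamma(\theta')|\le|T|$. If $T\neq\emptyset$, choose $B\subset T$ maximizing $\Lambda_B$. Singletons show that $\Lambda_B\ge N$. By (5) and (6),
$$p^{-|T|}\le e^{(\gamma_q/b)H(T)}\le m^d\Lambda_B^{\gamma_q/b}.\tag{7}$$

For a given $B$ with $\Lambda_B\ge N$, the map $\theta'\mapsto(|\theta'-a_i|)_{i\in B}$ has Jacobian $W_B(\theta')$. Its centres are affinely independent, so its fibres in $U$ lie in $(d-|B|)$-dimensional spheres of radius at most $1$. The condition $B\subset T$ confines its value to a set of measure at most $(mh)^{|B|}$. By the coarea formula and (4), such $\theta'$ occupy volume at most $Cm^d/\Lambda_B$.

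Multiply this volume by (7), divide by $\operatorname{vol}\Omega$, and sum over $B$. This gives
$$\Delta\le m^{O(1)}N^{\gamma_q/b-1}\le e^{-cK}.$$
The failure probability in (2) is therefore at most $\exp(-e^{cK})$. By a union bound, some $g\in\mathcal G_q$ provides the desired $\theta$ for every array from the net.

*Step 4: the hidden direction.* At this $\theta$, equations (4)–(6) give
$$\det\sum_{i\in D}u_i(\theta)u_i(\theta)^\top=\sum_{B\subset D,\ |B|=d}W_B(\theta)^2\le Ch^{2d}e^{2bL}.$$
So some unit vector $v$ has $\sum_{i\in D}\langle u_i(\theta),v\rangle^2\le Ch^2e^{2bL/d}$.

Given an arbitrary array, round it to the net and take the resulting segment $\theta+sv$, $0\le s\le\eta$. Undoing the rounding and moving along the segment changes each distance by at most $2\eta$. Sensors outside $V$ stay out of range, and those in $V\setminus D$ stay on flat shells. The vectors $u_i$, $i\in D$, change by $O(\eta/\rho)$. Consequently,
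$$\|\partial_sx\|\le Che^{bL/d}+O(\sqrt m\,\eta/\rho)\le C'e^{-(\gamma'-b/d)K}.$$
Finally, suppose $\gamma'>b$. A nonempty $D$ would have $H(D)\ge\log N>bL$, contrary to (6). So $D$ is empty and $x$ is constant on the segment. ∎

*Proof of Theorem 1:* For (a), combine (1) with Lemma 3(ii), taking $\gamma<\gamma_1<\gamma_q/d$.

For (b), choose $\gamma_q/d<\gamma'<\gamma$ and $\gamma_q<b<d\gamma'$. Proposition 1 and Lemma 1 give
$$\varepsilon^2/\mathfrak R\le Ce^{-2(\gamma'-b/d)K}+m^{O(1)}\varepsilon^2e^{2\gamma'K}.$$
Both terms are exponentially small.

For the lower bound in (c), take $\gamma'>b>\gamma_q$ arbitrarily close to $\gamma_q$, and use Lemma 1 with $E=0$. For the upper bound, fix any $0<\gamma_1<\gamma_q/d$. Add noise to raise $\varepsilon$ to $\sqrt Ke^{-\gamma_1K}$, and apply Lemma 3(ii). ∎

### C. The exact risk on the circle

*Theorem 2:* Let $d=1$. If $\gamma<\gamma_q$, then
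$$\mathfrak R=(1+o(1))\frac{\varepsilon^2}{KJ(\gamma)}.$$
If $\gamma\ge\gamma_q$, then $\mathfrak R=(1-q)^{(2+o(1))K}$.

In the original units, the first expression is asymptotic to $\sigma^2S/(nm\kappa^2wJ(\gamma))$. Dropping the second term in (3) gives $I(u^2)\le\log\frac{1-u}{1-q}$, and hence $J(\gamma)\le(\gamma_q-\gamma)^2$. The constant therefore diverges at least quadratically at the threshold.

We need a construction with general slopes.

*Lemma 4:* Let $d=1$, fix $0<r\le1$, and put $L=\lceil rK\rceil$. Divide $(0,r)$ into $N$ equal shells, give $\psi$ i.i.d. values $X_j\in[0,1]$ on them, and set $\psi=0$ beyond $r$. For $t\ge0$, let $p=\mathbb P(X_1^2+\dots+X_L^2\le tL)$. Suppose $pN\ge m^8$ and $\log N\le m^2$. With probability $1-o(1)$, uniformly in $t$ and in the law of $X_j$, every array has an arc of length $r/(Nm^3)$ on which $\|x'\|^2\le tL$.

*Proof:* Put $h=r/N$ and $\eta=h/m^3$. Fix one of the $e^{O(m^3)}$ arrays drawn from an $\eta$-net. Let $\Omega$ consist of the points that have at most $L$ sensors within distance $r$, and whose distances to all sensors are more than $2\eta$ from $h\mathbb Z$. As in Proposition 1, these two conditions hold with probabilities at least $1/m$ and $1-O(m^{-2})$. Thus $\Omega$ has length at least $2/m$.

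Each $\theta\in\Omega$ uses at most $m$ shells, and the points that share a shell with it have total length at most $2m^2h$. Greedy selection gives at least $N/m^3$ points of $\Omega$ that use pairwise disjoint sets of shells.

At any one of these points, $\|x'\|^2=\sum_jc_jX_j^2$ with nonnegative integers $c_j$ of sum at most $L$. Pad this sum to $L$ variables using zero weights. Its average over the $L$ cyclic shifts of the weights is at most $\sum_jX_j^2$. All shifts have the same law, so $\mathbb P(\|x'\|^2\le tL)\ge p/L$.

By independence, all selected points fail with probability at most $e^{-pN/m^4}\le e^{-m^4}$. Take a union bound over the arrays. Moving the sensors and the source by at most $\eta$ changes no shell, which gives the claim for all arrays. ∎

*Proof of Theorem 2:* The second assertion follows from Theorem 1(c). We prove the first.

*Lower bound.* For $\gamma=0$, use (1). Otherwise take $J(\gamma)<t_0<t<q^2$ and $I(t_0)<\gamma'<\gamma$.

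The expression $-\lambda t_0-\log\mathbb Ee^{-\lambda X^2}$ is concave in $\lambda$. It is convex and continuous in the law of $X$, which ranges over a weakly compact convex set. Sion's minimax theorem [11] gives a law on $[0,1]$ with $\mathbb EX\ge q$ and
$$\sup_{\lambda\ge0}\{-\lambda t_0-\log\mathbb Ee^{-\lambda X^2}\}=I(t_0).$$
For this law, Cramér's theorem [12, Thm. 2.2.3] gives
$$\mathbb P(X_1^2+\dots+X_L^2\le tL)\ge e^{-(I(t_0)+o(1))L}.$$

Apply Lemma 4 with $r=1$ and $N=\lceil e^{\gamma'K}\rceil$. The kernel lies in $\mathcal G_q$ with probability at least $1/3$ for large $m$. Lemma 1 now yields
$$\mathfrak R\ge\left(tL/\varepsilon^2+m^{O(1)}e^{2\gamma'K}\right)^{-1}=(1-o(1))\frac{\varepsilon^2}{tK}.$$
Let $t\downarrow J(\gamma)$.

*Upper bound.* Fix $g\in\mathcal G_q$ and use the jittered array. Fix $0<t<t_1<J(\gamma)$, small $\alpha,\xi>0$, and an integer $R\ge3$. Put $\delta=\varepsilon/\sqrt K$. Take a grid $(\tau_j)$ on the circle with spacing $\ell\in[\xi\delta/2,\xi\delta]$, and define
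$$v_j=(x(\tau_{j+1})-x(\tau_j))/\ell .$$
A *window* consists of $2R$ consecutive grid intervals. We claim that, with probability $1-o(1)$,
$$\|v\|^2\ge tK\quad\text{for every convex combination $v$ of the $v_j$ in any window.}\tag{8}$$

Fix a window and weights $\mu_j$. For a sensor $a_k$ outside the window, the $k$-th coordinates of these $v_j$ have a common sign. Thus the $k$-th coordinate of $v$ has modulus at least $f(a_k)$, where $f=0$ in the window and
$$f(a)=\sum_j\mu_j\int_0^1\psi(|a-\tau_j-s\ell|)\,ds$$
outside it. This function has support radius at most $1+R\ell$ and integral at least $2q-2R\ell$. Lemma 2, with $\gamma<\beta<I(t_1)$, gives $\mathbb P(\|v\|^2\le t_1K)\le e^{-\beta K}$.

There are $e^{(\gamma+o(1))K}$ windows. Since $\|v_j\|\le\sqrt m=O(\sqrt K)$, a net of weights of bounded size suffices to pass from $t_1$ to $t$. A union bound proves (8).

We now combine standard noise splitting with a separating linear statistic, in the spirit of [13]. With an independent standard Gaussian vector $z'$, form
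$$y'=y+\varepsilon z'/\sqrt\alpha,\qquad y''=y-\varepsilon\sqrt\alpha\,z'.$$
These are independent, and $y''$ has noise variance $(1+\alpha)\varepsilon^2$. By Lemma 3(ii), $y'$ gives an estimate $\tilde\theta$ with $\mathbb E|\tilde\theta-\theta|^4\le C_\alpha\delta^4$. Use the window centred at the grid point nearest $\tilde\theta$.

Let $\nu$ be the unit vector in the direction of the shortest point in the convex hull of this window's $v_j$. By (8), $\langle\nu,v_j\rangle\ge\sqrt{tK}$ for each of them. Let $F$ be the piecewise linear interpolant of $\langle\nu,x(\cdot)\rangle$ at the window's grid points. It has slope at least $\sqrt{tK}$ and differs from $\langle\nu,x(\cdot)\rangle$ by at most $\sqrt m\,\ell$. Choose $\hat\theta$ in the window to minimize $|F(\hat\theta)-\langle\nu,y''\rangle|$.

If $\theta$ is in the window, the risk conditional on $y'$ is at most $((1+\alpha)\varepsilon^2+m\ell^2)/(tK)$. Otherwise, $|\tilde\theta-\theta|\ge(R-1)\ell$ and $|\hat\theta-\theta|\le3|\tilde\theta-\theta|$. The fourth moment bound therefore gives
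$$\mathbb E|\hat\theta-\theta|^2\le\frac{\varepsilon^2}K\left(\frac{1+\alpha+S\xi^2/2}{t}+\frac{36C_\alpha}{(R-1)^2\xi^2}\right).$$
All estimates are uniform in $g$. After letting $m\to\infty$, let $R\to\infty$, then $\alpha,\xi\to0$, and finally $t\uparrow J(\gamma)$. ∎

### D. Towards a fixed medium

The hard kernels above depend on $m$, whereas a physical medium does not. For a fixed kernel, define the *error floor*
$$\mathfrak F_m(g)=\inf_A\inf_n\mathfrak M(g,A).$$

*Theorem 3:* Let $d=1$.

(a) For every $q'>q$, there is $g\in\mathcal G_q$ such that $\mathfrak F_m(g)\ge(\log m)^{-2q'K}$ for all large $m$.

(b) For every $0<q'<q$ and every $g\in\mathcal G_q$, we have $\mathfrak F_m(g)\le(\log m)^{-2q'K}$ for infinitely many $m$.

*Proof of (a):* Choose $r\in(q,1]$ and $\xi>0$ with $r(1+\xi)^2<q'$. Put $m_j=\lceil(1+\xi)^j\rceil$ and $\beta_j=j^{-1-\xi}$. Apply Lemma 4 with $m_j$ sensors, $t=0$, and slopes in $\{0,1\}$ that vanish with probability $\beta_j$. Here $p=\beta_j^L$, and we take $N=\lceil m_j^8/p\rceil$.

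Together with Markov's inequality, the lemma gives a slope function $\psi_j$ for every large $j$ with two properties. Its zeros in $(0,r)$ have measure at most $2\beta_j$, and every array of $m_j$ sensors has constant readings on an arc of length $\ell_j=r/(Nm_j^3)$.

Set $\psi=\inf_{j\ge j_0}\psi_j$, with $j_0$ large enough that $2\sum_{j\ge j_0}\beta_j\le r-q$. The resulting kernel is in $\mathcal G_q$. Its profile is constant on every interval where one of the $\psi_j$ vanishes. For $m_{j-1}<m\le m_j$, padding the array and applying Lemma 1 gives $\mathfrak F_m(g)\ge\ell_j^2/(4\pi^2)$. Finally,
$$\log(1/\ell_j)\le(1+o(1))\,r(1+\xi)^2K\log\log m .\qquad∎$$

*Proof of (b):* A *plateau* is a maximal open subinterval of $(0,1)$ on which $\phi$ is constant. The plateaus have total length at most $1-q$.

For $m=j^j$ and large $j$, the ranges $[(\log m)^{-K},e^{-K})$ are pairwise disjoint. Since $\sum1/j$ diverges, there are infinitely many $j$ for which the plateaus with lengths in the $j$-th range have total length at most $1/j$. We work along these $j$, noting that $\log j\sim\log\log m$.

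Fix $q'<q''<q$, and put $\xi=(q-q'')/3$ and $h=(\log m)^{-q''K}$. For a small fixed $\eta>0$, define:

- $U_0$, a fixed finite union of plateaus such that the others have total length at most $\eta$;
- $U_1$, the union of the other plateaus of length at least $e^{-K}$;
- $U_2$, the union of the other plateaus with length in $[h,e^{-K})$.

For the jittered array, let $Z_i(\tau)$ count the sensors with $|a_k-\tau|\in U_i$. Deterministically, $Z_0(\tau)\le(1-q)K+O(1)$. For the other counts, recall that a sum of independent indicators with mean $\mu$ is at least $s$ with probability at most $(e\mu/s)^s$.

The $e^{-K}$-neighbourhood of $U_1$ has length at most $3\eta$. A net of $O(e^K)$ points therefore shows that, for small enough $\eta$,
$$\mathbb P\big(\max_\tau Z_1(\tau)\ge\xi K\big)\le O(e^K)(3e\eta/\xi)^{\xi K}\to0 .$$
Next take a grid with spacing at most $h$ and $O(1/h)$ points. The probability that $Z_2(\tau)\ge(q''+\xi)K$ at some grid point is at most
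$$O(1/h)\big(e/(q''j)\big)^{(q''+\xi)K}\to0 .$$
So some realization has $Z_0+Z_1+Z_2\le(1-\xi)K+O(1)$ at every grid point.

Suppose that this array has $x(\theta)=x(\theta')$ with $u=|\theta-\theta'|\ge2h$. By Lemma 3(i), $u=o(1)$. Choose a grid point $\tau$ strictly between $\theta$ and $\theta'$. There are $(1-o(1))K$ sensors with $u<|a_k-\tau|<1-u$. For each of them, monotonicity of $\phi$ puts $|a_k-\tau|$ in a plateau of length at least $u$. This contradicts the bound on $Z_0+Z_1+Z_2$.

By compactness, $\|x(\theta)-x(\theta')\|$ has a positive minimum over $|\theta-\theta'|\ge2h$. The least squares estimate satisfies $\|x(\hat\theta)-x(\theta)\|\le2\varepsilon\|z\|$. Letting $n\to\infty$ gives $\mathfrak F_m(g)\le4h^2\le(\log m)^{-2q'K}$. ∎

## IV. Discussion

The bound of [1] concerns each kernel and one array, while Theorems 1 and 2 concern the hardest kernel and its best array. They show that, over $\mathcal G_q$, trials can replace sensors until $m$ is of order $\log n$, and no further. The jittered array reaches this limit with high probability for each kernel, although it is drawn without reference to the kernel.

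Equal spacing stops much earlier. On the circle, set $\psi=0$ within $(1-q)S/(4m)$ of each multiple of $S/m$, and $\psi=1$ elsewhere in $(0,1)$. For large $m$ this kernel is in $\mathcal G_q$, and the uniform array reads the same values for all $|\theta|\le(1-q)S/(4m)$. Its worst-case risk is therefore at least $c/m^2$, so it cannot attain order $1/(nm)$ unless $n=O(m)$.

Our hard kernels have structure at very fine scales. The results describe what Lipschitz continuity and monotonicity can guarantee, and do not assert a floor for a fixed smooth kernel or for the integrator sensors of [1]. For $d\ge2$ we have located the threshold, but have not found the leading constant above it or the exact exponent below it.

## References

[1] P. Venkatesh and P. Grover, "Lower bounds on the minimax risk for the source localization problem," in *Proc. IEEE ISIT*, 2017.

[2] E. Arias-Castro and L. Zheng, "Template matching and change point detection by M-estimation," arXiv:2009.04072.

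[3] L. P. Barnes, Y. Guo, A. Dytso, and P. Grover, "Information-theoretic error bounds for source localization in neural sensing," in *Proc. AISTATS*, PMLR 300, pp. 2125–2133, 2026.

[4] G. G. Lorentz, "On a problem of additive number theory," *Proc. Amer. Math. Soc.*, vol. 5, 1954.

[5] D. J. Newman, "Complements of finite sets of integers," *Michigan Math. J.*, vol. 14, 1967.

[6] N. Alon, B. Bukh, and B. Sudakov, "Discrete Kakeya-type problems and small bases," arXiv:0711.1604.

[7] B. Bollobás, S. Janson, and O. Riordan, "On covering by translates of a set," arXiv:0910.3815.

[8] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[9] S. Janson, "Poisson approximation for large deviations," *Random Structures Algorithms*, vol. 1, 1990.

[10] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

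[11] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[12] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[13] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

## Appendix A: Estimates for the Jittered Array

*Proof of Lemma 2:* Choose $\lambda$ with $e^{\lambda t}M(\lambda)<e^{-\beta}$. For small $\eta$ and large $m$, the number $L$ of cubes meeting the ball satisfies $K\le L\le(1+2\eta)^dK$. Let $Z$ be the value of $f$ at a uniform point of their union. Then
$$\mathbb EZ\ge(q-\eta)(1+2\eta)^{-d}=:q-\eta'.$$

We can raise $Z$ to a variable in $[0,1]$ of mean at least $q$, at an expected cost of at most $\eta'$. Since $e^{-\lambda u^2}$ is $2\lambda$-Lipschitz on $[0,1]$, this gives $\mathbb Ee^{-\lambda Z^2}\le M(\lambda)+2\lambda\eta'$.

Take $\eta$ so small that $e^{\lambda t}(M(\lambda)+2\lambda\eta')\le e^{-\beta}$. Markov's inequality, independence and the AM–GM inequality bound the required probability by
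$$e^{\lambda tK}\prod_k\mathbb Ee^{-\lambda f(a_k)^2}\le e^{\lambda tK}\big(\mathbb Ee^{-\lambda Z^2}\big)^L\le e^{-\beta K}.\qquad∎$$

*Proof of Lemma 3:* The class $\mathcal G_q$ is compact in the uniform norm. This follows from Arzelà–Ascoli, since integration by parts shows that the mean slope is continuous in that norm.

For each member, $\{g>0\}$ is a nonempty ball of radius at most $1$, so distinct translates of $g$ differ. Hence $\int(g(a-\theta)-g(a-\theta'))^2da$ has a positive minimum over $g\in\mathcal G_q$ and $|\theta-\theta'|\ge\zeta$. The integrands are uniformly Lipschitz, so their Riemann sums converge uniformly. This proves (i).

For (ii), choose $t>0$ and $\beta$ with $d\gamma_1<\beta<I(t)$. Let $\theta'=\theta+hv$, with $|v|=1$ and $0<h\le\zeta$, where $\zeta$ is a small constant. Define
$$f(a)=\mathbf 1\{|\langle a-\theta,v\rangle|\ge2\zeta\}\int_0^1\psi(|a-\theta-shv|)\,ds .$$
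Its support has radius at most $1+\zeta$, and its integral is at least $q\omega_d-O(\zeta)$.

Where $f(a)>0$, the quantity $\langle a-\theta-shv,v\rangle$ has constant sign and modulus at least $\zeta$. Integrating along the segment gives $|g(a-\theta')-g(a-\theta)|\ge\zeta hf(a)$. By Lemma 2,
$$\mathbb P\big(\|x(\theta)-x(\theta')\|\le\zeta h\sqrt{tK}\big)\le e^{-\beta K}.\tag{9}$$

For each dyadic $\varrho\in[e^{-\gamma_1K}/2,\zeta/4]$, take a maximal $\xi\varrho$-separated subset of $\Theta$, with $\xi$ a small constant. Apply (9) to its pairs at distance in $[\varrho/2,3\varrho]$. There are $O(e^{d\gamma_1K})$ pairs in total, so with probability $1-o(1)$ none of the events in (9) occurs.

Any pair at distance in $[\varrho,2\varrho]$ can be rounded to one of these pairs. Its readings therefore differ in norm by at least $\frac12\zeta\varrho\sqrt{tK}-2\xi\varrho\sqrt m$. Taking $\xi$ small, and using (i) for distances above $\zeta/4$, we obtain
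$$\|x(\theta)-x(\theta')\|\ge c\sqrt K\,|\theta-\theta'|\qquad\text{whenever }|\theta-\theta'|\ge e^{-\gamma_1K}.\tag{10}$$

Let $\tilde\theta$ minimize $\|y-x(\cdot)\|$ over a maximal $\delta$-separated set, and write $e_\tau=\|x(\tau)-x(\theta)\|$. The point $\tau_0$ of this set nearest $\theta$ has $e_{\tau_0}\le\sqrt m\,\delta=O(\varepsilon)$.

If $|\tau-\theta|\ge C\delta$ with $C$ large, then (10) gives $e_\tau\ge c\varepsilon|\tau-\theta|/\delta\ge2e_{\tau_0}$. The event $\tilde\theta=\tau$ requires
$$2\varepsilon\langle z,x(\tau)-x(\tau_0)\rangle\ge e_\tau^2-e_{\tau_0}^2 .$$
Since $\|x(\tau)-x(\tau_0)\|\le e_\tau+e_{\tau_0}$, its probability is at most
$$\exp\big(-(e_\tau-e_{\tau_0})^2/(8\varepsilon^2)\big)\le\exp\big(-c'|\tau-\theta|^2/\delta^2\big).$$
There are $O(j^d)$ points of the set within distance $j\delta$ of $\theta$. Summing over them gives $\mathbb E|\tilde\theta-\theta|^4\le C'\delta^4$. ∎
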